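# Optimal Sampling Complexity of the Task Distance in Lipschitz Lifelong Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz lifelong tree search decides how much of an earlier task to reuse by measuring a distance between two Markov decision processes (MDPs). The transition part of this distance is the $\ell_1$ difference of the next-state distributions, averaged uniformly over all $m$ state-action pairs. The guarantees given for estimating it assume that each sample reveals the exact difference at one pair. This paper determines the cost when a sample is one transition from a simulator. If each pair has at most $K\ge2$ successors, then error $\varepsilon\le 1/10$ with probability $4/5$ takes

$$
\Theta\!\left(\frac{K}{\varepsilon^2\,\ln(1+\sqrt K/L)}\right)\ \text{transitions},\qquad L=1+\lfloor\log_2\min\{m,1/\varepsilon\}\rfloor ,
$$

with universal constants. The upper bound allows both MDPs to be unknown, and the lower bound holds even if one is known. When $L\le K^{0.49}$, the average over all pairs therefore costs no more, up to a constant, than the distance at a single pair. When $L\ge\sqrt K$, it costs $\Theta(\sqrt K L/\varepsilon^2)$. In restricted parameter ranges we also obtain tight bounds for uniform and for non-adaptive sampling, which show that adaptivity is needed for the optimal rate.

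## 1 Introduction

Monte Carlo Tree Search (MCTS) is often run on a sequence of related tasks, where earlier searches may shorten later ones. LiZero, proposed by Zhang and Lan [1] following Lipschitz lifelong reinforcement learning [2], caps the search index of a new task by an earlier value estimate, a confidence term, and a multiple of the distance between the tasks. The distance is not given to the agent, so the cost of estimating it is part of the cost of transfer.

Theorems 4.1 and 4.2 of [1] estimate the distance from $O(\varepsilon^{-2})$ samples. Under uniform sampling, these bounds do not depend on the size of the MDPs. Each sample, however, is the exact discrepancy between the two MDPs at a state-action pair, while a simulator returns only a next state. We ask how many next states are needed.

Two difficulties interact. At one pair, estimating an $\ell_1$ distance to accuracy $\sigma$ takes about $K/(\sigma^2\ln K)$ samples. Across pairs, the discrepancy may lie at any of about $L$ dyadic scales. A standard multilevel estimator multiplies these difficulties and pays $KL^2/(\varepsilon^2\ln K)$. This paper shows that they do not multiply, and identifies how they do combine.

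There are three contributions. First, we construct an estimator that uses its measurements at a pair to decide whether the pair deserves more samples. Second, we prove a matching lower bound against all adaptive estimators, for every $m$, $K$ and $\varepsilon\le1/10$. It shows that the dependence on $L$ changes form at $L\asymp\sqrt K$. Finally, we determine the cost of uniform sampling when $\varepsilon$ is below a small multiple of $1/\ln(mK)$, and of non-adaptive sampling when $L$ lies between a large multiple of $\ln\ln K$ and $K^{1/4}$. In the latter range, adaptivity saves a factor of order $L$.

## 2 Background

For a single pair of distributions on $K$ points, Valiant and Valiant [3] established the $K/\ln K$ scaling of distance estimation. Jiao, Han and Weissman [4] obtained minimax rates for sample sizes at most polynomial in $K$. Our estimator starts from their factorization $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$. Estimating a smooth surrogate of the absolute value without bias, and proving lower bounds by matching moments, go back to [5, 6]. Our hard instances use Paninski's paired perturbations [7]. Canonne, Jain, Kamath and Li [8] developed asymmetric moment matching for tolerant testing. The one specialized result we import is the following case of their Theorem 1.1.

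**Fact 2.1 ([8]).** For $K\ge2$ and $0<\eta\le1$, testing $\|p-q\|_1\le\eta/2$ against $\|p-q\|_1\ge\eta$ with success probability $4/5$, for a known $q$ on $K$ points, requires $\Omega(K/(\eta^2\ln K))$ samples from $p$ in the worst case.

Averaging over pairs makes our target a nested expectation. We use multilevel Monte Carlo [9] and the randomized truncation of Rhee and Glynn [10]. Adaptive inner sample sizes appear in [11]. Adaptive estimation for populations of coins or bandit arms is studied in [12, 13], and our reduction to a single sample stream follows Lee and Valiant [12]. The recent paper [14] studies adaptive minimax costs for convex functions of a coin's mean and discusses earlier results for the absolute value. That setting essentially corresponds to $K=2$, and we claim no novelty for bounded $K$. Price, Tian, Xun and Zhu [15] estimate the total variation distance between autoregressive sequence distributions, which is a different target. To our knowledge, the joint dependence on the number of successors and the number of scales has not been determined before.

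## 3 Our Proposed Solution

### 3.1 Deriving the Optimal Sampling Complexity

Consider MDPs $\mathcal M,\mathcal M'$ on the same finite sets $\mathcal S,\mathcal A$, and let $m=|\mathcal S||\mathcal A|$. At a pair $x=(s,a)$, their next-state distributions are $P_x$ and $P'_x$. Each has an unknown support of size at most $K$, where $2\le K\le|\mathcal S|$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. All theorems are proved in the appendix.

**Definition 3.1.** The transition distance is

$$
d=\frac1m\sum_x\|P_x-P'_x\|_1 .
$$

A *query* names a pair and one of the two MDPs, and returns an independent next state. Let $N(\varepsilon)$ be the least $n$ for which some randomized adaptive algorithm, making at most $n$ queries, estimates $d$ within $\varepsilon$ with probability at least $4/5$ for all such $\mathcal M,\mathcal M'$.

This is the transition term used in the proof of Theorem 4.3 of [1]. Definition 3.1 there also averages over the next state, which divides $d$ by $|\mathcal S|$. The full distance in [1] includes a reward term as well. For random rewards in $[0,1]$, randomized rounding to $\{0,1\}$ reduces that term to the case $K=2$.

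Throughout, let

$$
L=1+\lfloor\log_2\min\{m,1/\varepsilon\}\rfloor,\qquad \Lambda=\ln(1+\sqrt K/L).
$$

**Theorem 3.2 (Optimal Sampling Complexity).** *For $0<\varepsilon\le1/10$,*

$$
N(\varepsilon)\asymp\frac{K}{\varepsilon^2\Lambda}.
$$

*The lower bound holds even when $\mathcal M'$ is known.*

The two ends of the formula follow directly.

**Corollary 3.3.** *If $L\le K^{1/2-c}$ for a fixed $c>0$, then $N(\varepsilon)\asymp K/(\varepsilon^2\ln K)$, with constants depending on $c$. If $L\ge\sqrt K$, then $N(\varepsilon)\asymp\sqrt K L/\varepsilon^2$.*

Intuitively, measuring a discrepancy costs nearly $K$, while detecting one can cost as little as $\sqrt K$. The number of scales multiplies only the cost of detection. The true rate is still not the sum of these two costs. For example, at $L\asymp\sqrt K/\ln K$ both are of order $K/(\varepsilon^2\ln K)$, yet $N(\varepsilon)\asymp K/(\varepsilon^2\ln\ln K)$. In our hard instance for this range, every pair carries a small amount of discrepancy at every scale, which hides the pairs worth measuring.

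### 3.2 Our Proposed Estimator Using Adaptive Truncation

We first smooth the absolute difference. Let

$$
\varphi(t)=\frac3\pi\int_0^t\Big(\frac{\sin s}{s}\Big)^4ds,\qquad
F_\sigma(p,q)=|p-q|\;\varphi\Big(\frac{|\sqrt p-\sqrt q|}{\sigma}\Big)\,\varphi\Big(\frac{\sqrt p+\sqrt q}{\sigma}\Big).
$$

The function $\varphi$ is odd and increases to $1$. Hence $F_\sigma(p,q)$ increases to $|p-q|$ as $\sigma$ decreases to $0$.

The function $F_\sigma$ extends to an entire function of $(p,q)$. For an entire function $G=\sum g_{ij}p^iq^j$ and independent counts $X\sim\mathrm{Poi}(np)$, $Y\sim\mathrm{Poi}(nq)$, define

$$
\widehat G=\sum_{i,j}g_{ij}\frac{(X)_i(Y)_j}{n^{i+j}}, \tag{1}
$$

where $(X)_i$ is the falling factorial. This sum is finite.

Set

$$
r=\min\{m,\lfloor\varepsilon^{-2}\rfloor\},\qquad \delta=\varepsilon\sqrt r\le1,\qquad
\sigma_l=\frac{\delta2^{-l}}{\sqrt K},\qquad n_l=\frac{576}{\Lambda\sigma_l^2}\qquad(0\le l\le L).
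$$

For a fixed pair $x$, define the approximations and their normalized increments by

$$
f_l=\sum_{s'}F_{\sigma_l}\big(P_x(s'),P'_x(s')\big),\qquad w_l=\frac{f_l-f_{l-1}}{\delta2^{-l}}\ge0 .
$$

A *batch at level $l$* consists of an independent $\mathrm{Poi}(n_l)$ number of queries to each MDP at $x$. At level $0$, we apply (1) to $F_{\sigma_0}$ and sum over states to obtain $\hat f_0$. At level $l\ge1$, we do the same with $(F_{\sigma_l}-F_{2\sigma_l})/(\delta2^{-l})$ to estimate $w_l$. Unobserved states contribute zero, so the supports need not be known.

Let $\hat w_l,\hat w_l',\hat w_l''$ come from three independent batches. The last two determine whether to continue:

$$
H_l=|\hat w_l'|+|\hat w_l''|+2^{-l}+1/L,\qquad \pi_1=1,\qquad\pi_{l+1}=\min\{\pi_l,\,4^{-l}H_l\}. \tag{2}
$$

With an independent $U$ uniform on $[0,1]$, the estimate for the pair is

$$
Z=\hat f_0+\delta\sum_{l=1}^L2^{-l}\,\hat w_l\,\frac{\mathbf 1\{U\le\pi_l\}}{\pi_l}. \tag{3}
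$$

Level $l$ is sampled only when $U\le\pi_l$. The output $\hat d$ averages $Z$ over all pairs if $r=m$, and over $r$ independent uniform pairs otherwise. Pseudo-code is given in Appendix B.

**Theorem 3.4.** *For $0<\varepsilon\le1/10$, we have $\mathbb E(\hat d-d)^2\lesssim\varepsilon^2$, and the expected number of queries is $\lesssim K/(\varepsilon^2\Lambda)$.*

Each successor contributes substantially to only a few levels, so $\sum_l w_l\lesssim1$. Rule (2) spends queries on a level roughly in proportion to its increment. Where the increments vanish, their estimates still have noise of order at most $(e^\Lambda-1)/\sqrt K=1/L$. Our choice of $\Lambda$ makes this noise sum to a constant over the $L$ levels.

## 4 Estimating the Distance under Restricted Sampling

The bounds in [1] are best for the uniform stationary policy, and are four times larger for a policy that changes over time. When only transitions are observed, the ranking is reversed.

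**Theorem 4.1 (Sampling Complexity under Uniform Stationary Sampling).** *Suppose that, after the algorithm chooses an MDP, the queried pair is drawn uniformly and independently. There is a universal $c>0$ such that, for $\varepsilon\le c/\ln(mK)$, the sampling complexity is $\asymp mK/(\varepsilon^2\ln(mK))$.*

A fixed schedule that concentrates on some pairs does much better. Call an algorithm *non-adaptive* if its sequence of queries is chosen, possibly at random, before any answer is seen. This includes independent draws from any fixed distribution over pairs.

**Theorem 4.2 (Sampling Complexity without Adaptivity).** *There is a universal $C$ such that, if $K\ge16$, $\varepsilon\le1/10$ and $C\ln\ln K\le L\le K^{1/4}$, the non-adaptive sampling complexity is $\asymp KL/(\varepsilon^2\ln K)$.*

The coverage condition in [1] does not remove the advantage of adaptivity. Our estimator can replace each query, with probability $1/2$, by a uniform query that it discards. Every pair then has probability at least $1/(2m)$ at every step, and the expected cost doubles.

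## 5 Evaluations

We report no experiments, and instead evaluate the bounds for MDPs with unrestricted transitions. Take $K=|\mathcal S|=S$ large, and suppose that $|\mathcal A|$ is at most a fixed power of $S$ and that $\varepsilon=S^{-c}$ for a fixed $c>0$. Then $L\asymp\ln S$. The following orders are tight, with constants depending on the two exponents.

| Access to the MDPs | Transitions needed |
|---|---|
| Uniform stationary sampling | $S^2\lvert\mathcal A\rvert/(\varepsilon^2\ln S)$ |
| Best non-adaptive schedule | $S/\varepsilon^2$ |
| Best adaptive algorithm | $S/(\varepsilon^2\ln S)$ |

The last line is also the cost of estimating the distance at one pair.

## 6 Conclusions

We determined, up to universal constants, how many simulated transitions are needed to estimate the transition distance used in Lipschitz lifelong planning. The size-independent guarantees of [1] cannot extend to sampled transitions. The loss can nevertheless be held to the cost of a single pair until the number of scales approaches $\sqrt K$. Our results count queries to a simulator that can be reset to any pair. We have not optimized constants or running time, and estimation along a single trajectory is not covered.

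## Impact Statement

This work is theoretical. It may help users of transfer methods account for the cost of measuring task similarity.

## A Appendix

### A.1 Proof of Theorem 3.2

For the upper bound, apply Theorem 3.4 at accuracy $c\varepsilon$ for a small universal $c$. This changes $L$ and $\Lambda$ by at most constant factors. Abort if the number of queries would exceed ten times the bound on its expectation. By Markov's inequality, aborting and an error above $\varepsilon$ each have probability at most $1/10$.

For the lower bound, let $k=\lfloor K/2\rfloor$ and label $2k$ states by $(i,\pm)$, $1\le i\le k$. Every $P'_x$ is uniform on these states. Every $P_x$ has the form

$$
P_\theta(i,\pm)=\frac{1\pm\theta_i}{2k},\qquad\theta\in[-1,1]^k ,
$$

so its distance from $P'_x$ is $k^{-1}\sum_i|\theta_i|$.

For a prior $\mu$ on $[-1,1]$, let $\mathbf P_\mu$ be the law of an infinite sample stream from $P_\theta$ when the $\theta_i$ are drawn independently from $\mu$. For a bounded stopping time $\tau$, let $\mathrm{KL}_\tau$ and $\mathrm{TD}_\tau$ denote divergences between the laws of the stream stopped at $\tau$. Here

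$$
\mathrm{TD}(P,Q)=\sum\frac{(P-Q)^2}{P+Q}\le2\sum(\sqrt P-\sqrt Q)^2\le2\,\mathrm{KL}(P\|Q).
$$

The first lemma limits what adaptive stopping can achieve.

**Lemma A.1.** *Suppose that, given the past, $y_t$ equals $+1$ and $-1$ with probability $1/(2k)$ each, and $0$ otherwise. Let $e_j(t)$ be the $j$-th elementary symmetric polynomial of $y_1,\dots,y_t$, and let $W_j(t)=\prod_{i=0}^{j-1}(t+k+i)^{-1}$. For every bounded stopping time $\tau$ and $j\ge1$,*

$$
I_j:=\mathbb E\sum_{0\le t<\tau}e_j(t)^2W_j(t)\le\frac{28\,\mathbb E\tau}{k^j(j-1)!}.
$$

*Proof.* Put $u=t+k$ and $v=ke_1(t)^2/u$. The process $ke_1(t)^4/u$ is nonnegative and starts at zero. Its conditional expected increment is

$$
\frac{u}{k(u+1)}\Big(6v+\frac ku-v^2\Big)\le\frac{u}{k(u+1)}(14-v)\le\frac{14-v/2}{k},
$$

because $v^2-7v+13\ge0$. Summing up to $\tau$ gives $\mathbb E\sum_{t<\tau}v\le28\,\mathbb E\tau$, which is the case $j=1$.

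For $j\ge2$, we have $e_j(t+1)=e_j(t)+y_{t+1}e_{j-1}(t)$ and $W_{j-1}(t)-W_{j-1}(t+1)=(j-1)W_j(t)$. Thus $e_j(t)^2W_{j-1}(t)$, which is nonnegative and starts at zero, has conditional expected increment at most

$$
k^{-1}e_{j-1}(t)^2W_{j-1}(t)-(j-1)e_j(t)^2W_j(t).
$$

Summing up to $\tau$ gives $(j-1)I_j\le I_{j-1}/k$, and induction finishes the proof. ∎

The next lemma bounds the information about all scales together by the expected length of one stream.

**Lemma A.2.** *Let $T_l=4^{l-1}T_1$ for an integer $T_1\ge k$, and let $M_l=\sqrt{\rho k/T_l}$, for $1\le l\le J$. Let $\mu_l,\mu'_l$ be priors, each with mass at least $1/4$ at zero. Suppose that the moments $c_{l,p}=\int\theta^p\,d(\mu_l'-\mu_l)$ vanish for $p\le2D+1$ and satisfy $|c_{l,p}|\le BM_l^p$ for all $p$. Assume one of the following:*

- *(i) $D=0$, $B=1$ and $\rho=k^{-1/2}$;*
- *(ii) $D\ge1$ is an integer, $\rho=D/100$ and $kB^2\le256e^{2D}$.*

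*Let $\tau$ be a bounded stopping time. If $\mu_1=\dots=\mu_J$, or if $\tau$ is constant, then*

$$
\sum_lT_l\,\mathrm{TD}_\tau(\mathbf P_{\mu_l},\mathbf P_{\mu'_l})\lesssim\mathbb E_{\mu_1}\tau .
$$

*Proof.* Let $p,q$ be the probabilities of $\{\tau>T_l\}$ under $\mathbf P_{\mu_l}$ and $\mathbf P_{\mu_l'}$. This event contributes at most $p+q$ to $\mathrm{TD}_\tau$. By Cauchy–Schwarz, it contributes at least $(p-q)^2/(p+q)$ to $\mathrm{TD}_{\tau\wedge T_l}$. The difference is at most $4p$, and all other contributions agree. Hence

$$
\mathrm{TD}_\tau\le2\,\mathrm{KL}_{\tau\wedge T_l}(\mathbf P_{\mu_l}\|\mathbf P_{\mu'_l})+4\,\mathbf P_{\mu_l}(\tau>T_l).
$$

Since $\sum_lT_l\mathbf 1\{\tau>T_l\}\le2\tau$, only the KL terms remain to be bounded.

Fix a coordinate $i$. Let $y_t=\pm1$ if sample $t$ is $(i,\pm)$, and $y_t=0$ otherwise. Relative to the uniform stream, the likelihoods under $\mathbf P_{\mu_l}$ and $\mathbf P_{\mu'_l}$ are products over coordinates. Their $i$-th factors are

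$$
A_t=\int\prod_{s\le t}(1+\theta y_s)\,d\mu_l,\qquad A'_t=\int\prod_{s\le t}(1+\theta y_s)\,d\mu'_l .
$$

Both are at least $1/4$. The KL term is the sum over $i$ of $\kappa_{l,i}=\mathbb E_{\mu_l}\ln(A/A')$, evaluated at $\tau\wedge T_l$.

Let $\mathbb E^{(i)}$ refer to the stream with $\theta_i=0$ and the other coordinates drawn from $\mu_l$. Under this law, Lemma A.1 applies, and $A,A'$ are martingales of mean one. The density of $\mathbf P_{\mu_l}$ relative to this law is $A$, so $\mathbb E^{(i)}\tau\le4\,\mathbb E_{\mu_l}\tau$. Under either alternative in the statement, the joint law of $\tau$ and $(y_t)$ under $\mathbb E^{(i)}$ does not depend on $l$.

We have $a\ln(a/a')-a+a'\le(a-a')^2/a'$ and $A'_t-A_t=\sum_pc_{l,p}e_p(t)$. Orthogonality of martingale increments now gives

$$
\kappa_{l,i}\le4\,\mathbb E^{(i)}(A'-A)^2_{\tau\wedge T_l}
=\frac4k\,\mathbb E^{(i)}\sum_{t<\tau\wedge T_l}\Big(\sum_{j\ge2D+1}c_{l,j+1}e_j(t)\Big)^2 .
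$$

Apply Cauchy–Schwarz with weights $2^{-j}$, and use $M_l^2=\rho k/T_l$:

$$
T_l\kappa_{l,i}\le4B^2\rho\sum_{j\ge2D+1}(2\rho k)^j\;\mathbb E^{(i)}\sum_{t<\tau}e_j(t)^2\,T_l^{-j}\mathbf 1\{T_l>t\}.
$$

Only terms with $j\le t$ are nonzero. For these, $T_l>t$ implies $t+k+j\le3T_l$, so $\sum_{l:T_l>t}T_l^{-j}\le2\cdot3^jW_j(t)$. Summing over $l$, applying Lemma A.1, and summing over $i$ yields

$$
\sum_{l,i}T_l\kappa_{l,i}\lesssim\Big(kB^2\rho^2\sum_{j\ge2D}\frac{(6\rho)^j}{j!}\Big)\,\mathbb E_{\mu_1}\tau .
$$

In case (i), the factor in parentheses is at most $e^6$. In case (ii), $(6\rho)^j/j!\le(6e\rho/j)^j\le e^{-2j}$ for $j\ge2D$. The factor is then $\lesssim kB^2D^2e^{-4D}\lesssim1$. ∎

We now construct a single prior that can be perturbed at each of $J$ scales.

**Lemma A.3.** *Let $D,J\ge1$ be integers and $1\ge M_1\ge\dots\ge M_J>0$. There are priors $\mu,\mu'_1,\dots,\mu'_J$ on $[-M_1,M_1]$, each with mass at least $1/2$ at zero, with the following properties. The moments of $\mu'_l-\mu$ vanish up to order $2D+1$, its moment of order $p$ is at most $M_l^p/J$ in absolute value, and*

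$$
\int|\theta|\,d(\mu'_l-\mu)\ge\frac{M_l}{32D\sqrt J}.
$$

*Proof.* Let $s=1/(4\sqrt J)$. Let $\lambda_0,\dots,\lambda_D$ be the Lagrange basis polynomials for the nodes $0^2,1^2,\dots,D^2$, evaluated at $s^2$. Explicitly,

$$
\lambda_0=\prod_{i=1}^D\Big(1-\frac{s^2}{i^2}\Big),\qquad
\lambda_j=(-1)^{j-1}\frac{2s^2\lambda_0}{j^2-s^2}\cdot\frac{(D!)^2}{(D-j)!\,(D+j)!}\quad(j\ge1).
$$

The factorial ratio is at most one and decreases in $j$. Also $0<\lambda_0\le1-s^2/j^2$. Hence $|\lambda_j|\le2s^2/j^2$ and $\sum_{j\ge1}|\lambda_j|\le4s^2$. The terms $j\lambda_j$ alternate in sign and decrease in size, so $\sum_jj\lambda_j\le\lambda_1\le2s^2\le s/2$.

Write $\langle t\rangle$ for the uniform measure on $\{-t,t\}$, and define

$$
\nu_l=\Big\langle\frac{sM_l}D\Big\rangle-\sum_{j=0}^D\lambda_j\Big\langle\frac{jM_l}D\Big\rangle .
$$

Its odd moments vanish by symmetry. Its even moments of orders $0,\dots,2D$ vanish by exactness of interpolation. For $p\ge2$, its $p$-th moment is at most $5s^2M_l^p$ in absolute value. Moreover, $\int|\theta|\,d\nu_l\ge sM_l/(2D)$.

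The measure $\sum_l\sum_{j\ge1}|\lambda_j|\langle jM_l/D\rangle$ has mass at most $4Js^2=1/4$. Let $\mu$ be this measure with the remaining mass placed at zero, and let $\mu_l'=\mu+\nu_l/4$. Then $\mu'_l$ is nonnegative, has total mass one, and has mass at least $1/2$ at zero. The stated bounds follow. ∎

The last lemma passes from one stream to the whole MDP.

**Lemma A.4.** *Let $L\ge16$, $J=\lfloor L/8\rfloor$, $\rho\ge2^{-L}$ and $T_1=\lceil\rho k\varepsilon^{-2}2^{-L/2}\rceil$. Then $T_1\ge k$, and the numbers $M_l$ of Lemma A.2 satisfy*

$$
\varepsilon2^{L/8}\le M_l\le\min\{1,\ \varepsilon\sqrt m/10\}. \tag{4}
$$

*Suppose that priors $\mu_l,\mu'_l$ on $[-M_1,M_1]$ satisfy the mass and moment hypotheses of Lemma A.2, with (i) or (ii). Suppose also that $g_l:=\int|\theta|\,d(\mu'_l-\mu_l)\ge\gamma M_l$, where $\gamma\ge16\cdot2^{-L/8}$. Then every non-adaptive estimator needs $\gtrsim L\gamma^2\rho k/\varepsilon^2$ queries. If $\mu_1=\dots=\mu_J$, so does every adaptive estimator.*

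*Proof.* Both $1/\varepsilon$ and $m$ are at least $2^{L-1}$. The number inside the ceiling is therefore at least $k$, and $\varepsilon2^{L/4}/2\le M_1\le\varepsilon2^{L/4}$. Together with $M_l=2^{1-l}M_1$, this gives (4).

Put $\eta_l=8\varepsilon/g_l\le1/2$, and define two laws for the stream at one pair:

$$
\mathbf H=\frac1J\sum_l\frac{\mathbf P_{\mu_l}+\mathbf P_{\mu'_l}}2,\qquad
\mathbf H'=\frac1J\sum_l\frac{(1-\eta_l)\mathbf P_{\mu_l}+(1+\eta_l)\mathbf P_{\mu'_l}}2 .
$$

Under each hypothesis, draw the $m$ vectors $\theta$ independently from the corresponding mixture. The two expectations of $d$ differ by $J^{-1}\sum_l\eta_lg_l/2=4\varepsilon$. By (4) and Chebyshev's inequality, $d$ is within $\varepsilon/2$ of its expectation with probability at least $0.99$. An $\varepsilon$-accurate estimator thus distinguishes the hypotheses with error at most $0.21$ under each. By Pinsker's inequality, the KL divergence between its two transcript laws is at least $1/2$.

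For a single stopped stream, joint convexity, the bound $\mathrm{KL}\le\chi^2$, and Lemma A.2 give

$$
\mathrm{KL}_\tau(\mathbf H\|\mathbf H')\le\frac1J\sum_l\eta_l^2\,\mathrm{TD}_\tau(\mathbf P_{\mu_l},\mathbf P_{\mu'_l})
\lesssim\frac{\varepsilon^2}{J\gamma^2\rho k}\,\mathbb E_{\mathbf H}\tau . \tag{5}
$$

Here we used $\eta_l^2\le64\varepsilon^2T_l/(\gamma^2\rho k)$ and $\mathbb E_{\mu_1}\tau\le2\,\mathbb E_{\mathbf H}\tau$. The latter holds if the $\mu_l$ coincide or if $\tau$ is constant.

The log-likelihood ratio of the full transcript is the sum, over pairs, of the log-likelihood ratios of the observed stream prefixes. Fix a pair $x$, and condition on the algorithm's randomness and on all other streams. The stream at $x$ still has law $\mathbf H$ under the first hypothesis. The number $\tau_x$ of queries to it is a bounded stopping time, and is constant for a non-adaptive algorithm. Apply (5) conditionally and sum over $x$. Since $\sum_x\tau_x\le n$, we obtain $1\lesssim\varepsilon^2n/(J\gamma^2\rho k)$. ∎

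**Completing the proof.** Let $C_0$ be a sufficiently large universal constant.

*Case 1: $L<C_0K^{1/4}$.* Here $\Lambda\gtrsim\ln K$. Give all pairs the same unknown distribution and the same known reference distribution. An $\varepsilon$-accurate estimator then solves the problem in Fact 2.1 with $\eta=6\varepsilon$. It needs $\gtrsim K/(\varepsilon^2\ln K)\gtrsim K/(\varepsilon^2\Lambda)$ queries.

*Case 2: $L\ge\max\{C_0K^{1/4},\sqrt K\}$.* Apply Lemma A.4 under condition (i), with $\mu_l=\langle0\rangle$, $\mu'_l=(\langle0\rangle+\langle M_l\rangle)/2$ and $\gamma=1/2$. Note that $\rho=k^{-1/2}\ge1/L\ge2^{-L}$. The resulting bound is $\gtrsim L\sqrt K/\varepsilon^2\asymp K/(\varepsilon^2\Lambda)$.

*Case 3: $C_0K^{1/4}\le L<\sqrt K$.* Take $D=\lceil\Lambda\rceil\asymp\Lambda$, $\rho=D/100$, and the priors of Lemma A.3 with $J=\lfloor L/8\rfloor$ and all $\mu_l=\mu$. Condition (ii) holds with $B=1/J$, because $k/J^2\le256K/L^2\le256e^{2D}$. We have $\gamma=1/(32D\sqrt J)$. Since $K\le L^4$, we have $D\le1+\ln(1+L)$, so $\gamma\ge16\cdot2^{-L/8}$ for large $C_0$. Lemma A.4 gives the bound $\gtrsim Lk/(DJ\varepsilon^2)\asymp K/(\varepsilon^2\Lambda)$. ∎

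### A.2 Proof of Theorem 3.4

The proof uses no MDP structure. It applies to any $m\ge1$ pairs of distributions with supports of size at most $K$.

We start from the classical isometry between Poisson and complex Gaussian expansions. Let $\zeta_1,\zeta_2$ be independent standard complex Gaussians, so that $\mathbb E|\zeta_i|^2=1$.

**Lemma A.5.** *Let $g$ be entire on $\mathbb C^2$, real on $\mathbb R^2$, even in each variable, and bounded by $Ce^{C|z|}$ for some $C$. Let $G(p,q)=g(\sqrt p,\sqrt q)$. Then (1) is unbiased for $G(p,q)$, and*

$$
\operatorname{Var}\widehat G=\mathbb E\,\big|g(\sqrt p+\xi_1,\sqrt q+\xi_2)-g(\sqrt p,\sqrt q)\big|^2
$$

*for complex random variables with $|\xi_i|\le|\zeta_i|/\sqrt n$.*

*Proof.* Evenness makes $G$ entire. Let $V_1=p+\sqrt{p/n}\,\zeta_1$ and $V_2=q+\sqrt{q/n}\,\zeta_2$. Then

$$
\mathbb E\,(1+s/n)^X(1+t/n)^X=e^{p(s+t+st/n)}=\mathbb E\,e^{sV_1+t\overline{V_1}} .
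$$

Comparing coefficients gives $\mathbb E[(X)_i(X)_j]/n^{i+j}=\mathbb E[V_1^i\overline{V_1}^{\,j}]$, and likewise for $Y$ and $V_2$. So for polynomial $G$, the variables $\widehat G$ and $G(V_1,V_2)$ both have mean $G(p,q)$ and have the same $L^2$ norm.

For general $G$, the Taylor polynomials converge in $L^2$ on the Gaussian side, by the growth bound. By the isometry they also converge in $L^2$ on the Poisson side, where their pointwise limit is $\widehat G$.

Finally, use principal square roots and set $\xi_1=\sqrt{V_1}-\sqrt p$. If $p>0$, then $|\sqrt{V_1}+\sqrt p|\ge\sqrt p$, so $|\xi_1|\le|V_1-p|/\sqrt p=|\zeta_1|/\sqrt n$. If $p=0$, then $\xi_1=0$. The same argument applies to $\xi_2$. ∎

**Lemma A.6.** *Fix a pair $x$, and let $z_l=w_l+2^{-l}+1/L$ for $1\le l\le L$. Then:*

- *(a) $0\le\|P_x-P'_x\|_1-f_L\lesssim\varepsilon$.*
- *(b) $\sum_lz_l\lesssim1$, and $z_l\lesssim4^{l-j}z_j$ for $j\le l$.*
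- *(c) $\hat f_0$ and $\hat w_l$ are unbiased, with $\operatorname{Var}\hat f_0\lesssim\delta^2$ and $\operatorname{Var}\hat w_l\lesssim z_l/L$.*

*Proof.* For a state with probabilities $p,q$, write $a=|\sqrt p-\sqrt q|$ and $b=\sqrt p+\sqrt q$. At scale $\sigma$, write $\alpha=a/\sigma$ and $\beta=b/\sigma$, so that $\alpha\le\beta$. Sums over states range over the union of the two supports, which has at most $2K$ elements. For $\sigma\le K^{-1/2}$,

$$
\sum(b+\sigma)\lesssim\sqrt K,\qquad\sum(b+\sigma)^2\lesssim1,\qquad b+\sigma\le3. \tag{6}
$$

Let $u(t)=\varphi(t)-\varphi(t/2)$ and $\psi(t)=\min\{t^2,t^{-2}\}$. The integral defining $\varphi$ gives, for $t>0$,

$$
\varphi(t)\asymp\min\{t,1\},\qquad1-\varphi(t)\lesssim\min\{1,t^{-3}\},\qquad u(t)\asymp\min\{t,t^{-3}\}.
$$

(a) We have $0\le|p-q|-F_\sigma\le2ab(1-\varphi(\alpha))\lesssim\sigma b$. By (6), the total at level $L$ is $\lesssim\sigma_L\sqrt K=\delta2^{-L}$. This is at most $\varepsilon$, since $\sqrt r\le2^L$.

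(b) The increment at one state is

$$
F_\sigma-F_{2\sigma}=ab\,\big[u(\alpha)\varphi(\beta)+\varphi(\alpha/2)u(\beta)\big].
$$

Considering $\alpha\le1$ and $\alpha>1$ separately shows that $\varphi(\alpha/2)u(\beta)\lesssim u(\alpha)$. Since $\alpha u(\alpha)\asymp\psi(\alpha)$,

$$
\sigma b\,\psi(\alpha)\mathbf 1\{b\ge\sigma\}\lesssim F_\sigma-F_{2\sigma}\lesssim\sigma b\,\psi(\alpha).
$$

Define $\bar w_l=K^{-1/2}\sum(b+\sigma_l)\psi(a/\sigma_l)$. States with $b<\sigma_l$ contribute $\lesssim\sigma_l\sqrt K\le2^{-l}$ to this quantity. Therefore

$$
w_l\lesssim\bar w_l\lesssim w_l+2^{-l}. \tag{7}
$$

The dyadic sum $\sum_l\psi(a/\sigma_l)$ is bounded uniformly in $a$, so (6) gives $\sum_l\bar w_l\lesssim1$. Also $\psi(2t)\le4\psi(t)$, so $\bar w_l\le4^{l-j}\bar w_j$. Both claims now follow from (7).

(c) Let $h(t)=t\varphi(t)$, which is even and entire. Then

$$
F_\sigma=\sigma^2h\Big(\frac{\sqrt p-\sqrt q}\sigma\Big)h\Big(\frac{\sqrt p+\sqrt q}\sigma\Big).
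$$

Changing the sign of either square root swaps the two factors, so this expression is even in each root.

For real $t$ and complex $z$, we have $|\sin(t+z)/(t+z)|\lesssim e^{|z|}/(1+|t+z|)$. It follows, using Cauchy's estimate for the second derivative, that

$$
|h(t+z)|\lesssim(1+|t|)e^{6|z|},\qquad|h'(t+z)|+|h''(t+z)|\lesssim e^{6|z|}. \tag{8}
$$

Hence Lemma A.5 applies and gives unbiasedness.

With $v(t)=tu(t)$, write $F_\sigma-F_{2\sigma}=\sigma^2\Phi(\alpha,\beta)$, where

$$
\Phi=h(\alpha)h(\beta)-4h(\alpha/2)h(\beta/2)=v(\alpha)h(\beta)+2h(\alpha/2)v(\beta).
$$

For $t\ge0$, we have $|v|+|v'|\lesssim\min\{t,t^{-2}\}$, $0\le h\le t$ and $|h'|\lesssim\min\{t,1\}$. The second expression for $\Phi$, together with $\alpha\le\beta$, gives

$$
|\nabla\Phi(\alpha,\beta)|\lesssim(1+\beta)\sqrt{\psi(\alpha)} .
$$

Let $\omega=\sqrt{\Lambda/576}$ and $R=|\zeta_1|+|\zeta_2|$. At level $l$, the perturbation in Lemma A.5 moves each argument of $\Phi$ by at most $R/(\sigma_l\sqrt{n_l})=\omega R$. By (8) and the first expression for $\Phi$, the second derivatives along this move are $\lesssim(1+\beta)e^{12\omega R}$. Taylor's formula bounds the change in $\Phi$ by a constant times

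$$
(1+\beta)\Big[\sqrt{\psi(\alpha)}\,\omega R+\omega^2R^2e^{12\omega R}\Big].
$$

Now $24\omega R\le R^2/4+\Lambda$ and $\mathbb E[R^4e^{R^2/4}]<\infty$. The mean square of the change is therefore

$$
\lesssim(1+\beta)^2\big[\Lambda\psi(\alpha)+\Lambda^2e^\Lambda\big]
\le(1+\beta)^2\Big[\frac{\sqrt K}L\psi(\alpha)+\frac K{L^2}\Big],
$$

where we used $\Lambda\le\Lambda e^{\Lambda/2}\le e^\Lambda-1=\sqrt K/L$.

Counts at distinct states are independent. By (6) and (7),

$$
\operatorname{Var}\hat w_l\lesssim\frac1K\sum(b+\sigma_l)^2\Big[\frac{\sqrt K}L\psi(a/\sigma_l)+\frac K{L^2}\Big]
\lesssim\frac{\bar w_l}L+\frac1{L^2}\lesssim\frac{z_l}L .
$$

For $\hat f_0$, repeat the calculation with $h(\alpha)h(\beta)$ in place of $\Phi$. Its gradient is $\lesssim1+\beta$, so $\operatorname{Var}\hat f_0\lesssim K\sigma_0^2\sum(b+\sigma_0)^2\lesssim\delta^2$. ∎

**Completing the proof.** Fix a pair. For the analysis, regard all batches as drawn in advance.

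*Cost.* By (c) and $1/L\le z_l$, we have $\mathbb EH_l\lesssim z_l$. Since $n_l=4^ln_0$ and $\pi_{l+1}\le4^{-l}H_l$, the expected cost at the pair is $\lesssim n_0(1+\sum_lz_l)\lesssim n_0$. Over $r$ pairs, it is $\lesssim rn_0=576K/(\varepsilon^2\Lambda)$.

*Continuation probabilities.* If $H_j<z_j/2$, then both $\hat w_j'$ and $\hat w_j''$ lie more than $z_j/2$ below their mean. By Chebyshev's inequality and independence, this has probability $\lesssim(Lz_j)^{-2}$. Since $H_j\ge1/L$ always,

$$
\mathbb E\frac1{\pi_l}\lesssim1+\max_{j<l}\frac{4^j}{z_j}+\sum_{j<l}\frac{L4^j}{(Lz_j)^2}.
$$

The first two terms are $\lesssim4^l/z_l$ by (b). Put $t_j=L4^{j-l}z_l$, so that $Lz_j\gtrsim\max\{1,t_j\}$. The last sum is then $\lesssim(4^l/z_l)\sum_j\min\{t_j,1/t_j\}$. The $t_j$ form a geometric sequence, and hence

$$
\mathbb E[1/\pi_l]\lesssim4^l/z_l . \tag{9}
$$

*Variance.* Write $Z=\hat f_0+\delta V$. The estimates $\hat w_l$ are independent of each other, of $U$, and of the $\pi_l$. Hence $\mathbb EZ=f_L$. For $j\le l$, averaging over $U$ gives

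$$
\mathbb E_U\frac{\mathbf 1\{U\le\pi_j\}\mathbf 1\{U\le\pi_l\}}{\pi_j\pi_l}=\frac1{\pi_j}.
$$

Using (9), (b) and (c),

$$
\mathbb EV^2\le\sum_l4^{-l}\operatorname{Var}(\hat w_l)\,\mathbb E\frac1{\pi_l}+2\sum_{j\le l}2^{-j-l}w_jw_l\,\mathbb E\frac1{\pi_j}
\lesssim\sum_l\frac1L+\sum_{j\le l}2^{j-l}w_l\lesssim1 .
$$

Thus $\operatorname{Var}Z\lesssim\delta^2$ at every pair, and the average over $r$ pairs has conditional variance $\lesssim\delta^2/r=\varepsilon^2$. If $r<m$, the random choice of pairs adds variance at most $4/r\lesssim\varepsilon^2$. The bias is $\lesssim\varepsilon$ by (a). ∎

### A.3 Proof of Theorem 4.1

A uniform query is a sample from the distribution $(x,s')\mapsto P_x(s')/m$, or from its counterpart for $\mathcal M'$. These two distributions have supports of size at most $mK$ and $\ell_1$ distance $d$. Apply Appendix A.2 to this single pair of distributions, for which $L=1$, and cap the number of queries as in Appendix A.1. This gives the upper bound.

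For the lower bound, use the instances of Appendix A.1. Uniform queries form one stream of the same type, with $k'=mk$ coordinates. If $k'$ is bounded, the claim follows from Theorem 3.2, so assume that $k'$ is large. Set

$$
D=\lceil\ln k'\rceil,\qquad\rho=D/100,\qquad T_1=\Big\lfloor\frac{\rho k'}{(128D\varepsilon)^2}\Big\rfloor,\qquad M_1=\sqrt{\rho k'/T_1}.
$$

For small $c$, we have $T_1\ge k'$ and $128D\varepsilon\le M_1\le256D\varepsilon\le1$.

Take the two priors of Lemma A.3 with $J=1$. The expectations of $d$ under them differ by at least $4\varepsilon$. Under each, the standard deviation of $d$ is at most $M_1/(2\sqrt{k'})\le\varepsilon/20$. An accurate estimator with $n$ queries therefore forces total variation distance at least $1/2$ between the two laws of the first $n$ samples. By Cauchy–Schwarz, $\mathrm{TD}_n\ge1/2$.

Lemma A.2, with $k'$ in place of $k$ and $B=1$, gives $T_1\mathrm{TD}_n\lesssim n$. Hence $n\gtrsim T_1\asymp mK/(\varepsilon^2\ln(mK))$. ∎

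### A.4 Proof of Theorem 4.2

In this range, $\Lambda\asymp\ln K$. For the upper bound, replace (2) by $\pi_l=4^{-l}$, which makes the estimator non-adaptive. The expected cost is $\lesssim rLn_0\asymp KL/(\varepsilon^2\ln K)$. The variance calculation in Appendix A.2 becomes

$$
\mathbb EV^2\le\sum_l\operatorname{Var}\hat w_l+2\sum_{j\le l}2^{j-l}w_jw_l\lesssim1 .
$$

The bias is unchanged, and we cap the number of queries as in Appendix A.1.

For the lower bound, let $D=\lceil\ln K\rceil$ and $\rho=D/100$, and take the scales $M_l$ of Lemma A.4. Apply Lemma A.3 separately at each scale, with $J=1$ in that lemma, to obtain $\mu_l$ and $\mu'_l$. Condition (ii) holds with $B=1$. We may take $\gamma=1/(32D)$, which is at least $16\cdot2^{-L/8}$ when $C$ is large. Lemma A.4 shows that a non-adaptive estimator needs $\gtrsim L\gamma^2\rho k/\varepsilon^2\asymp KL/(\varepsilon^2\ln K)$ queries. ∎

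## B Pseudo-code

**Algorithm 1: Distance estimation with adaptive truncation**

*Input:* simulators for $\mathcal M$ and $\mathcal M'$, the successor bound $K$, and the accuracy $\varepsilon$.

1. Compute $L,\Lambda,r,\delta,\sigma_l,n_l$ as in Section 3.
2. If $r=m$, select every pair once. Otherwise select $r$ independent uniform pairs.
3. For each selected pair:
   - Draw one batch at level $0$ and set $Z\leftarrow\hat f_0$.
   - Draw $U$ uniformly from $[0,1]$. Set $\pi\leftarrow1$ and $l\leftarrow1$.
   - While $l\le L$ and $U\le\pi$:
     - Draw three batches at level $l$, giving $\hat w,\hat w',\hat w''$.
     - Set $Z\leftarrow Z+\delta2^{-l}\hat w/\pi$.
     - Set $\pi\leftarrow\min\{\pi,\ 4^{-l}(|\hat w'|+|\hat w''|+2^{-l}+1/L)\}$, then $l\leftarrow l+1$.
4. Return the average of the $r$ values of $Z$.
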